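# How Large Is the Basin of a Non-Strict Local Minimax Point? Sharp Radii of Attraction for Double-Step Alternating Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale gradient methods are usually judged by which stationary points are linearly stable once the timescale separation $\tau$ is large. For the double-step alternating extragradient method (Alt2-EG), this test is passed by *non-strict* local minimax points, and also by *spurious* points with the same Hessian. We ask how the *radius of attraction* behaves as $\tau\to\infty$. The answer depends on the leading term, of degree $m\ge3$, of the max player's payoff along its flat directions. (i) If this term takes a positive value, the point is spurious and the radius is $\Theta(\tau^{-(m-1)/(2m-4)})$. (ii) If it is negative definite, the point is local minimax and attracts a ball independent of the separation, provided that $m=4$ or a transversality condition holds. (iii) This proviso cannot be dropped. We construct a polynomial whose only stationary point is a non-degenerate global saddle point, yet for large $\tau$ both Alt2-EG and two-timescale extragradient fail to converge from open sets arbitrarily close to it.

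## 1. Introduction

Adversarial learning problems are sequential games of the form

$$\min_x\max_y f(x,y),$$

and gradient methods encode the order of play by making the min player $\tau$ times slower than the max player. Jin et al. (2020) introduced local minimax points and showed that two-timescale gradient descent ascent (GDA) is stable at the *strict* ones for large $\tau$. Chae et al. (2024) reached some *non-strict* points, where $\nabla^2_{yy}f$ is singular, with two-timescale extragradient (EG). Kim & Kim (2024) then proposed Alt2-EG. They proved that a stationary point with invertible Hessian is exponentially stable for all large $\tau$ exactly when it satisfies the second-order necessary condition of Chae et al.

These results fix $\tau$ first and choose a neighborhood afterwards. A user does the opposite: the initial point is given, and $\tau$ is raised because its threshold is unknown. The order may matter. For instance, the neighborhoods in Kim & Kim's analysis of increasing separation shrink to a point. This leads us to ask:

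> *How large is the ball that Alt2-EG attracts to a non-strict point, as a function of $\tau$? Can its size tell a local minimax point from a spurious point with the same Hessian?*

Eigenvalues cannot answer either question. Our contributions are as follows.

- **Spurious points lose their radius at a sharp rate.** In Section 5, we determine the exponent for every degree $m$. The radius is $\Theta(\tau^{-1})$ for a cubic obstruction and $\Theta(\tau^{-3/4})$ for a quartic one. For analytic $f$, it tends to zero at every spurious point.

- **Typical local minimax points keep their radius.** In Section 6, we show that one fixed ball is attracted under both fixed and increasing separation. Thus the unmodified method is sensitive to local minimaxity beyond second order.

- **A global saddle point can lose its basin.** In Section 7, we give a polynomial for which a large separation sustains an oscillation that carries the iterates away from the solution, although the solution is exponentially stable.

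## 2. Related Work

**Beyond Second-Order Conditions** The second-order necessary condition admits spurious points (Chae et al., 2023), and Hu & Simchi-Levi (2026) observed Alt2-EG converging to one numerically. They exclude such limits by adding payoff comparisons and restarts, and Chen et al. (2026) do so by a growing grid search. Both works design new algorithms that test the payoff explicitly. We study what the gradient dynamics detect by themselves.

**Stability and Optimality** For the gradient flow of an analytic function, the Lyapunov stable points are exactly the local minimizers (Absil & Kurdyka, 2006). That theorem is the model for our second question. Cycles of min-max dynamics were constructed by Hsieh et al. (2021) and Mourrat (2026), among others. In our example, the non-convergent initial points approach an exponentially stable solution as $\tau$ grows.

**Regions of Attraction** Fiez & Ratliff (2021) observed that timescale separation reshapes regions of attraction. At strict points, a region uniform in $\tau$ for the GDA flow follows from classical singular perturbation theory (Khalil, 2002, Chapter 11). That theory needs exponentially stable fast dynamics, which non-strict points lack. Weighted rescalings are standard at such points (Krupa & Szmolyan, 2001), and have been used to design controllers that enlarge the region of attraction when there is one fast variable (Jardón-Kojakhmetov & Scherpen, 2018). We know of no earlier sharp or uniform radius bounds for two-timescale methods at non-strict points.

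## 3. Preliminaries

### 3.1. Notations and Problem Setting

Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with Euclidean norm $|\cdot|$. The stationary point under study is the origin, and $f(0)=0$. Let $\mathbf A,\mathbf B,\mathbf C$ be $\nabla^2_{xx}f,\nabla^2_{yy}f,\nabla^2_{xy}f$ there, and let $\mathbf S=\mathbf A-\mathbf C\mathbf B^\dagger\mathbf C^\top$. The *restricted Schur complement* $\mathbf S_{\rm res}$ (Chae et al., 2024) is the restriction of the form $\mathbf S$ to $(\mathbf C\ker\mathbf B)^\perp$.

**Assumption 1.** *$f\in C^\infty$, $\|\nabla^2f\|\le L$ everywhere, and the step size satisfies $0<\eta<1/L$.*

**Assumption 2.** *$\nabla^2f(0)$ is invertible, $\mathbf B\preceq0$, $\mathbf S_{\rm res}\succeq0$, and $q:=\dim\ker\mathbf B\ge1$.*

Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $f$ and $\eta$, but never on the separation or the iterate.

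### 3.2. Alt2-EG and Its Radius of Attraction

Alt2-EG is the iteration

$$z_{k+1}=z_k+\eta\Phi_k\big(z_k+\eta\Phi_k(z_k)\big),\qquad \Phi_k(z)=\Big(-\tfrac1{\tau_k}\nabla_xf(z),\ \nabla_yf\big(x-\tfrac{\eta}{\gamma_k}\nabla_xf(z),y\big)\Big).\tag{1}$$

Taking $\gamma_k=\infty$ gives two-timescale EG. Except in Section 7, we use Kim & Kim's choice $\gamma_k=\sqrt{\tau_k}$ and write $h=\tau^{-1/2}$. A schedule $(\tau_k)$ is *admissible* if it is nondecreasing and $\sum_k1/\tau_k=\infty$. Constant schedules are admissible.

**Definition 1.** *For $\rho>0$, the **radius of attraction** $r_\rho(\tau)$ is the supremum of all $r$ such that, for $\tau_k\equiv\tau$, every orbit with $|z_0|<r$ stays in $\{|z|\le\rho\}$ and converges to $0$.*

### 3.3. Local Minimax Points and the Reduced Payoff

**Definition 2** (Jin et al., 2020). *The origin is a **local minimax point** if there is $R(\delta)\to0$ such that $f(0,y)\le0\le\max_{|y'|\le R(\delta)}f(x,y')$ for all small $\delta$ and all $|x|,|y|\le\delta$.*

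We call the origin *spurious* if it satisfies Assumption 2 but is not local minimax.

Orthogonal changes of $x$ and of $y$ commute with (1), and $\mathbf C$ is injective on $\ker\mathbf B$ because the Hessian is invertible. Hence we may write $y=(w,v)$ and $x=(\xi,\zeta)$, with $v,\zeta\in\mathbb R^q$, so that

$$\mathbf B=\operatorname{diag}(-\mathbf D,0),\qquad \mathbf C(0,v)=(0,\Sigma v),\qquad \mathbf D\succ0,\quad\Sigma\succ0.$$

Let $\bar f(x,v)$ be the maximum of $f$ over $w$ near $0$. By the implicit function theorem it is smooth, and

$$\bar f(x,v)=\tfrac12x^\top\mathbf Sx+\zeta^\top\Sigma v+O(|(x,v)|^3).\tag{2}$$

The Hessian of $\bar f$ is a Schur complement of $\nabla^2f(0)$, so it is invertible. Its $\xi\xi$ block is $\mathbf S_{\rm res}$, and (2) then gives $\mathbf S_{\rm res}\succ0$.

**Definition 3.** *The **reduced payoff** is $g(v)=\bar f(0,v)$. If $g=P+O(|v|^{m+1})$ for a nonzero homogeneous polynomial $P$ of degree $m$, we call $P$ the **leading form**. By (2), $m\ge3$.*

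**Lemma 3.1.** *Under Assumptions 1 and 2, the origin is local minimax if and only if $g\le0$ near $0$.*

## 4. A Lyapunov Function for Non-Strict Points

Both of our lower bounds on the radius come from the function

$$E_h(z)=|\xi|^2+\tfrac12|\zeta|^2+\tfrac{h^2}2|v|^2-\mu hf(z).\tag{3}$$

Its unequal weights cancel the two leading couplings between the players, of the forms $\zeta v$ and $\xi v^2$. The last term records the progress of the max player, a familiar device in analyses of GDA (e.g., Lin et al., 2020). Put $\pi=\nabla_wf(z)$, $G=|\nabla_yf(z)|$, and

$$N^2=|x|^2+h^2|v|^2+h|\pi|^2,\qquad n^2=|x|^2+h|v|^2+G^2/h.\tag{4}$$

**Lemma 4.1.** *Under Assumptions 1 and 2, there is $\mu>0$ such that, for small $|z|$ and $h$, the next iterate $z^+$ satisfies*

$$E_h(z)+\mu hg(v)\asymp N^2,\tag{5}$$

$$E_h(z^+)-E_h(z)\le\eta h^2\Big[-cn^2+\langle v,\nabla g(v)\rangle+C|v|^2|\nabla g(v)|+C|\xi||v|^3\Big].\tag{6}$$

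The neighborhood on which the lemma holds does not depend on $h$.

## 5. Spurious Points: The Radius Decays at a Sharp Rate

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold, and the leading form has degree $m$ and takes a positive value. Then the origin is spurious and, for every sufficiently small $\rho$,*

$$r_\rho(\tau)=\Theta\big(\tau^{-\frac{m-1}{2m-4}}\big)\quad\text{as }\tau\to\infty.$$

*The lower bound holds whatever the sign of the leading form.*

The exponent has a simple explanation. The double step damps $v$ with a force of order $h|v|$, which dominates $\nabla P(v)$ while $|v|^{m-2}\lesssim h$. A displacement $\zeta$ of the min player starts an oscillation in $v$ of amplitude about $|\zeta|/h$. The two scales meet at $|\zeta|\asymp h^{(m-1)/(m-2)}$.

For analytic $f$, the decay itself needs no condition on the leading form.

**Proposition 5.2.** *Under Assumptions 1 and 2, if $f$ is analytic near a spurious origin, then $r_\rho(\tau)\to0$ for every sufficiently small $\rho$.*

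## 6. Local Minimax Points: The Radius Survives

When $P$ is negative definite, only the last term of (6) can be harmful. It is negligible if $m=4$. For higher degrees we control it through the mixed third derivatives. Define a quadratic map $Q$ by $\nabla_\xi\bar f(0,v)=Q(v)+O(|v|^3)$.

**Definition 4.** *The origin is **transversal** if $d_1=q$, so that $\xi$ is absent, or if $\langle a,Q(\cdot)\rangle$ is positive definite for some vector $a$.*

The second alternative says that a small move of $\xi$ makes the inner problem strongly concave at first order. Transversality holds for generic $Q$ when $q=1$ or $d_1\ge q(q+3)/2$. In these cases either $\xi$ is absent or the components of a generic $Q$ span all quadratic forms.

**Theorem 6.1.** *Suppose Assumptions 1 and 2 hold, the leading form is negative definite, and either $m=4$ or the origin is transversal. For every $\rho>0$ there are $r,\tau^\star>0$ such that, for every admissible schedule with $\tau_0\ge\tau^\star$, every orbit with $|z_0|<r$ stays in $\{|z|\le\rho\}$ and converges to $0$. In particular, $r_\rho(\tau)=\Theta(1)$.*

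*If also $\tau_{k+1}-\tau_k\le c$ for all $k$, then*

$$|z_k|\le C\sqrt{\tau_k}\,\exp\Big(-c\sum_{j<k}\tau_j^{-1}\Big)|z_0|.\tag{7}$$

A non-strict local minimax point satisfying Assumption 2 has no cubic term in $g$, and its quartic term is nonpositive. So the case $m=4$ covers the generic such point, for every $q$. With one flat direction, we obtain a characterization that involves derivatives of all orders.

**Corollary 6.2.** *Suppose Assumptions 1 and 2 hold, $f$ is analytic near $0$, $q=1$, and the origin is transversal. For small $\rho$, $\liminf_{\tau\to\infty}r_\rho(\tau)>0$ if and only if $f(0,y)<0$ for all small $y\ne0$.*

## 7. A Global Saddle Point Whose Basin Collapses

One might expect a negative definite leading form to suffice in Theorem 6.1. It does not. Let $x=(x_1,x_2,t)$, $y=(y_1,y_2)$, and

$$f_\kappa=\frac\kappa2t^2+x_1y_1+(x_1+2x_2)y_2+t\Big(\frac{y_1^{200}}{200}-\frac{y_1^2y_2^2}2-\frac{y_2^6}6\Big)-\frac{y_1^{598}+y_2^{598}}{598}.\tag{8}$$

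We have not tried to minimize the degree. The polynomial is convex in $x$, and $f_\kappa(0,\cdot)$ is strictly concave. Its only stationary point is the origin, since $\nabla_xf_\kappa=0$ forces $y=0$ and $t=0$, and then $\nabla_yf_\kappa=0$ forces $x=0$. Moreover,

$$f_\kappa(0,y)\le0\le f_\kappa(x,0)\quad\text{for all }x,y,$$

so the origin is a global saddle point. Assumption 2 holds with $q=2$ and $\mathbf S_{\rm res}=\kappa$, and the leading form is negative definite. However, $Q=0$.

**Theorem 7.1.** *Let $\kappa$ be sufficiently large, and let $f$ satisfy Assumption 1 and equal $f_\kappa$ on $\{|z|\le3\}$. There is $c_0>0$ with the following property. Every neighborhood of the origin contains a nonempty open set $U$ for which there is $\tau^\star$ such that*

$$\liminf_{k\to\infty}|z_k|\ge c_0$$

*for every $z_0\in U$, every admissible schedule with $\tau_0\ge\tau^\star$, and all $\gamma_k\in[\tau^\star,\infty]$.*

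Thus the largest ball about the origin inside its true basin shrinks to a point, even if orbits may leave and return. The theorem includes two-timescale EG, for which the origin is exponentially stable at every $\tau\ge1$. Indeed, the multipliers are $1-s+s^2$, where $0<|s|<1$ and $s$ is positive or purely imaginary.

The mechanism is a relaxation oscillation. For $t>0$, the max player visits the four half-axes of the $y$-plane in turn. On the $y_1$-axis the min player lowers $t$, and on the $y_2$-axis it raises $t$. The exponents $200$ and $6$ make the rise exceed the fall in every turn with small $t$.

## 8. Examples

Kim & Kim illustrate their method on $-x^2+2xy$. Add a term $\varphi(y)$, cut off away from the origin. Then $g=\varphi$ and $d_1=q=1$, so Theorems 5.1 and 6.1 give the following.

| $\varphi(y)$ | $y^3$ | $y^4$ | $y^6$ | $-y^4$ | $-y^6$ |
|---|---|---|---|---|---|
| Local minimax | no | no | no | yes | yes |
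| Order of $r_\rho(\tau)$ | $\tau^{-1}$ | $\tau^{-3/4}$ | $\tau^{-5/8}$ | $1$ | $1$ |

For each $\tau$, the five iterations have the same Jacobian at the origin. The scalar test function of Hu & Simchi-Levi (2026, Eq. (6.1)) has a positive quartic leading form, so the spurious attractor in their experiment has radius $\Theta(\tau^{-3/4})$.

## 9. Conclusion

The radius of attraction of Alt2-EG carries information that its spectrum does not. It vanishes at spurious points, with an exponent that reveals the degree of the obstruction, and it survives at typical local minimax points. It can nevertheless vanish at a global saddle point of a polynomial.

Our bounds concern the largest attracted ball, not the volume of the basin, and they assume an invertible Hessian. We have not determined the radius when the leading form is negative semidefinite but not definite, or the smallest degree at which the collapse of Section 7 can occur.

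## A. Proofs for Sections 3 and 4

### A.1. Proof of Lemma 3.1

Since $g(v)$ is the local maximum of $f(0,\cdot,v)$, the first inequality of Definition 2 holds exactly when $g\le0$ near $0$. The second always holds. For a large constant $K$, (2) and $\mathbf S_{\rm res}\succ0$ give

$$\bar f(x,K\Sigma^{-1}\zeta)=\tfrac12x^\top\mathbf Sx+K|\zeta|^2+O(|x|^3)\ge0,$$

and this response has size $O(|x|)$. □

### A.2. One-Step Estimates

Let $T_x(y)=y+\eta\nabla_yf(x,y+\eta\nabla_yf(x,y))$ be the update of the max player with $x$ frozen. Let $\tilde z=z+\eta\Phi(z)$.

**Lemma A.1.** *Under Assumption 1, for $\tau,\gamma\ge1$ and $\varepsilon=\tau^{-1/2}+\gamma^{-1}$,*

$$f(x,T_x(y))\ge f(z)+cG^2,\tag{9}$$

$$x^+=x-\tfrac\eta\tau\big[\nabla_xf+O(G+\varepsilon|\nabla f|)\big],\qquad y^+=T_x(y)+O(\varepsilon|\nabla f|),\tag{10}$$

$$f(z^+)\ge f(z)+cG^2-C\varepsilon^2|\nabla f|^2.\tag{11}$$

*Proof.* Let $u=\nabla_yf(z)$ and $u'=\nabla_yf(x,y+\eta u)$. Since $|u'-u|\le\eta L|u|$,

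$$f(x,y+\eta u')-f(z)\ge\eta\langle u,u'\rangle-\tfrac{L\eta^2}2|u'|^2\ge\tfrac\eta2(1-\eta^2L^2)|u|^2.$$

This is (9). Next, $\tilde z=(x,y+\eta u)+O(\varepsilon|\nabla f|)$, so (10) follows from Lipschitz continuity of $\nabla f$. Replacing $T_x(y)$ by $y^+$ changes $f$ by $O(\varepsilon G|\nabla f|+\varepsilon^2|\nabla f|^2)$. Replacing $x$ by $x^+$ changes it by $O(|\nabla f|^2/\tau)$. Young's inequality gives (11). □

Now impose Assumption 2, take $\gamma=\sqrt\tau$, and put $b=|\nabla g(v)|\lesssim|v|^2$. The distance from $w$ to its maximizing value is comparable to $|\pi|$. Hence $|z|\asymp|x|+|\pi|+|v|$ and $\bar f-f\asymp|\pi|^2$. Since $\nabla^2_{vy}f(0)=0$,

$$\nabla_xf=\nabla_x\bar f+O(|\pi|),\qquad\nabla_vf=\nabla_v\bar f+O(|z||\pi|),\qquad\nabla_v\bar f=\Sigma\zeta+\nabla g+O(|x||z|).\tag{12}$$

In particular,

$$G\lesssim|x|+|\pi|+b,\qquad|\zeta|\lesssim G+b+|\xi||z|.\tag{13}$$

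**Lemma A.2.** *Let $\mathbf M=\mathbf I-\eta\mathbf D+\eta^2\mathbf D^2$, so that $\|\mathbf M\|<1$. For small $|z|$ and $h$,*

$$v^+=v+\eta\Big[\nabla_vf-\eta h\Sigma^2v+O\big(h(|x|+|\pi|)+(|z|+h)(G+h|z|)\big)\Big],\tag{14}$$

$$v^+=v+\eta\big[\Sigma\zeta+\nabla g+O(|z|(h+|x|+G))\big],\tag{15}$$

$$\pi^+=\mathbf M\pi+O(|z|(h+G)),\qquad x^+=x+O(h^2|z|).\tag{16}$$

*Proof.* We have $y^+=y+\eta\nabla_yf(\hat x,\tilde y)$, where

$$\hat x-x=-\eta h\nabla_xf(z)+O(h(G+h|z|)),\qquad\tilde y-y=O(G+h|z|).$$

On the segment from $z$ to $(\hat x,\tilde y)$, we have $\nabla^2_{vy}f=O(|z|)$ and $\nabla^2_{vx}f=(0,\Sigma)+O(|z|)$. Also $\nabla_\zeta f=\Sigma v+O(|x|+|\pi|+|z|^2)$. This proves (14), and (15) follows from (12).

Whenever $x'-x=O(h|z|)$ and $y'-y=O(G+h|z|)$, we have

$$\pi(z')=\pi-\mathbf D(w'-w)+O(|z|(h+G)).$$

Up to this error, $\tilde w-w=\eta\pi$, then $w^+-w=\eta(\mathbf I-\eta\mathbf D)\pi$, and finally $\pi^+=\mathbf M\pi$. The bound on $x^+$ follows from (10). □

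### A.3. Proof of Lemma 4.1

We have $\bar f-g=O(|x|^2+|x||v|)$ and $\bar f-f\asymp|\pi|^2$. This gives (5) for every small $\mu$.

For (6), write $o(n^2)$ for terms that are $O((|z|+\sqrt h)n^2)$. From (4),

$$|\pi|\le G\le\sqrt h\,n,\qquad\sqrt h|z|\lesssim n,\qquad|z|\lesssim|v|+n,\qquad|v|(G+h|z|)\lesssim n^2.$$

By (10) and (14), the quadratic part of (3) therefore changes in one step by

$$-\eta h^2\big[\mathcal Mf+\eta h|\Sigma v|^2+o(n^2)\big],\qquad\mathcal M:=2\,\xi\cdot\nabla_\xi+\zeta\cdot\nabla_\zeta-v\cdot\nabla_v.$$

By (12), $\mathcal Mf=\mathcal M\bar f+o(n^2)$.

The operator $\mathcal M$ multiplies a monomial of degrees $(i,j,k)$ in $(\xi,\zeta,v)$ by $2i+j-k$. So it annihilates $\zeta^\top\Sigma v$ and $\langle\xi,Q(v)\rangle$. Since $\bar f-g$ vanishes at $x=0$, Taylor's formula yields

$$\mathcal M\bar f=2\xi^\top\mathbf S_{\rm res}\xi-\langle v,\nabla g\rangle+O\big(|\zeta|(|x|+|v|^2)+|\xi||v|^3+|z||x|^2\big).$$

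The first term is at least $c|x|^2-C|\zeta||x|$. By (13),

$$|\zeta|(|x|+|v|^2)\lesssim b|x|+b|v|^2+|\xi||v|^3+o(n^2).$$

Apply Young's inequality to $b|x|$ and use $b^2\lesssim b|v|^2$. We obtain

$$\mathcal Mf\ge c|x|^2-\langle v,\nabla g\rangle-Cb|v|^2-C|\xi||v|^3-o(n^2).$$

By (11), the last term of (3) increases by at most $\mu h^2[-cG^2/h+Ch|v|^2+o(n^2)]$. Choose $\mu$ so small that $C\mu|v|^2\le\frac12\eta^2|\Sigma v|^2$, add the two changes, and absorb $o(n^2)$. □

## B. Proofs for Section 5

### B.1. Proof of Theorem 5.1

The origin is spurious by Lemma 3.1.

**Lower bound.** Let $s=h^{1/(m-2)}$, and consider the region $N\le\delta hs$ for a small constant $\delta$. There $|z|\lesssim s$, $|g|\lesssim\delta h|v|^2$ and $b\lesssim\delta h|v|$. Hence $E_h\asymp N^2\lesssim n^2$, and the last three terms of (6) are $O(\delta h|v|^2)$. It follows that

$$E_h(z^+)\le(1-ch^2)E_h(z).$$

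Also $N(z^+)\lesssim N(z)$ in this region, by (13), (16) and $h|z|\lesssim N$. As long as the orbit has stayed in the region, we thus have $N(z_{k+1})\lesssim N(z_k)\lesssim N(z_0)\lesssim|z_0|$, with constants independent of $k$. If $|z_0|\le\delta'hs$ with $\delta'$ small, the orbit never leaves and converges to $0$. Finally, $hs=\tau^{-(m-1)/(2m-4)}$.

**An escape region.** Let $e$ maximize $P$ on the unit sphere, and let $\nabla_SP$ denote the spherical gradient. By Sard's theorem there are $\vartheta\in(0,P(e))$ and $\nu>0$ such that $|\nabla_SP|^2\ge\nu$ at every unit vector with $P\in[\vartheta,\vartheta+\nu]$. For $q=1$, choose this interval free of values of $P$. Write $\hat v=v/|v|$ and define

$$\Omega=\big\{P(\hat v)\ge\vartheta,\quad|x|,|\pi|\le\delta|v|^{m-1},\quad h\le\delta^2|v|^{m-2}\big\}.$$

Take $\delta$ small and $\rho\le\delta^2$. Let $z\in\Omega$ with $|z|\le\rho$. Then $|z|\asymp|v|$ and $G\lesssim|v|^{m-1}$, so (15) gives $v^+=v+\eta\nabla P(v)+O(\delta|v|^{m-1})$. With Euler's identity and (16), this implies

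$$|v^+|\ge|v|(1+c|v|^{m-2}),\qquad P(\hat v^+)-P(\hat v)=\eta|v|^{m-2}\big(|\nabla_SP(\hat v)|^2+O(\delta)\big),$$

$$|x^+|\le\delta|v|^{m-1}(1+C\delta^3|v|^{m-2}),\qquad|\pi^+|\le(\|\mathbf M\|+C\delta)\,\delta|v|^{m-1}.$$

If $P(\hat v)\le\vartheta+\nu$, then $P(\hat v)$ increases. Otherwise it falls by less than $\nu$. Hence $z^+\in\Omega$. By the first inequality, every orbit that enters $\Omega$ leaves $\{|z|\le\rho\}$.

**Entering the escape region.** Now let $s^{m-2}=Kh$ for a large constant $K$. Start from $\xi=0$, $\Sigma\zeta=s^{m-1}e$, $v=0$, $\pi=0$, so that $|z_0|\lesssim s^{m-1}$.

Since $\nabla P(e)=mP(e)e$, the solution of $V'=e+\nabla P(V)$, $V(0)=0$, moves along the ray through $e$ with speed at least $1$. Fix $u>1$ with $\delta(u-1)^{m-1}\ge\|\Sigma^{-1}\|+1$. Let $\sigma_1$ be the time at which $V=ue$.

Consider the first $\lfloor\sigma_1/(\eta s^{m-2})\rfloor$ steps. While $|v_k|\le(u+1)s$ and $|x_k-x_0|,|\pi_k|\le s^{m-1}$, equations (13), (15) and (16) give

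$$|x_{k+1}-x_0|\lesssim K^{-2}s^{m-1},\qquad|\pi_{k+1}|\lesssim(K^{-1}+s)s^{m-1},$$

$$V_{k+1}=V_k+\eta s^{m-2}\big[e+\nabla P(V_k)+O(K^{-1}+s)\big],\qquad V_k:=v_k/s.$$

The constants do not depend on $K$. By the discrete Gronwall inequality, $V_k$ follows the solution $V$ within $O(K^{-1}+s)$. For large fixed $K$ and all small $h$, the provisional bounds therefore persist, and the last iterate lies in $\Omega$. Thus $r_\rho(\tau)\lesssim(Kh)^{(m-1)/(m-2)}$. □

### B.2. Proof of Proposition 5.2

Fix $z_0=(x,y)$. By (10), $z_k\to(x,T_x^k(y))$ as $\tau\to\infty$, for each fixed $k$. If this limiting orbit stays in $\{|z|\le\rho\}$, then by (9) it accumulates at a point of that ball with $\nabla_yf=0$, the same $x$, and $f\ge f(z_0)$. So if there is no such point, then $r_\rho(\tau)\le|z_0|$ for all large $\tau$.

An analytic $\phi$ with $\phi(0)=0$ satisfies $|\phi|^\alpha\le C|\nabla\phi|$ near $0$ for some $\alpha\in(0,1)$ (Łojasiewicz, 1965). Hence all critical points of $f(0,\cdot)$ in a small ball have value $0$. By Lemma 3.1, there are points $z_0=(0,y)$ arbitrarily close to the origin with $f(z_0)>0$. The claim follows. □

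## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

We may assume $\rho$ is small. Put $\bar n^2=n^2+|v|^m$. Since $P$ is negative definite, Lemma 4.1 gives

$$|x|+h|z|\lesssim\sqrt{E_h}\lesssim\min(\bar n,|z|),\qquad E_h(z^+)-E_h(z)\le h^2\big[-c\bar n^2+C|\xi||v|^3\big].$$

**Contraction.** We construct $\Lambda_h\asymp\sqrt{E_h}$ with $\Lambda_h(z^+)\le(1-ch^2)\Lambda_h(z)$. If $m=4$, then $|\xi||v|^3\le|v|\bar n^2$. If $d_1=q$, this term is absent. In both cases take $\Lambda_h=\sqrt{E_h}$.

Otherwise let $a$ be as in Definition 4, and put $\Lambda_h=\sqrt{E_h}+\nu\langle a,\xi\rangle$ with $\nu>0$ small. By concavity of the square root, $\sqrt{E_h}$ increases by at most $h^2[-c\bar n+C|v|^3]$ in one step. By (10) and (12), $\xi^+-\xi=-\eta h^2[Q(v)+O(n+|v|^3)]$. Therefore

$$\Lambda_h(z^+)-\Lambda_h(z)\le h^2\big[-c\bar n+C\nu n-c\nu|v|^2+C|v|^3\big].$$

Choosing first $\nu$ and then $\rho$ small makes the right side at most $-ch^2\Lambda_h(z)$.

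**Changing the separation.** Since $g\le0$, we have $f\le C|x||z|$. For $h'\le h$, it follows that $E_{h'}-E_h\le C(h-h')|x||z|$, and hence $\Lambda_{h'}\le\Lambda_h+C(h-h')|z|$. Write $\Lambda_k=\Lambda_{h_k}(z_k)$. Since $|z_{k+1}|\lesssim|z_k|$, we obtain, while $|z_k|\le\rho$,

$$\Lambda_{k+1}\le(1-ch_k^2)\Lambda_k+C(h_k-h_{k+1})|z_k|.\tag{17}$$

In particular, $\Lambda_{k+1}\lesssim|z_0|+h_0$.

**Confining the max player.** Let $\phi(y)=-f(0,y)$. Then $\phi\asymp|\pi(0,y)|^2+|v|^m\gtrsim|y|^m$. By (12), $|\nabla\phi|\gtrsim|\pi(0,y)|+|v|^{m-1}\gtrsim\phi$. By (10), $y_{k+1}=T_0(y_k)+O(\Lambda_k)$. So (9) gives

$$\phi(y_{k+1})\le\phi(y_k)-c\phi(y_k)^2+C\Lambda_k.\tag{18}$$

As long as the orbit has stayed in the ball, (17) and (18) imply $\phi(y_{k+1})\lesssim(|z_0|+h_0)^{1/2}$. Thus $|z_{k+1}|\lesssim(|z_0|+h_0)^{1/(2m)}$, which is below $\rho$ for small $r$ and large $\tau^\star$. By induction the orbit never leaves.

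**Convergence.** Since $\sum h_k^2=\infty$ and $\sum(h_k-h_{k+1})\le h_0$, (17) gives $\Lambda_k\to0$. Then (18) gives $\phi(y_k)\to0$, so $z_k\to0$.

Finally, $(h_k-h_{k+1})|z_k|\lesssim(\tau_{k+1}-\tau_k)h_k^2\Lambda_k$. For small increments this term is absorbed in (17), and $|z_k|\lesssim\Lambda_k/h_k$ yields (7). □

### C.2. Proof of Corollary 6.2

The function $g$ is analytic in one variable, and the stated condition on $f(0,\cdot)$ means that $g$ has a negative definite leading form. In that case Theorem 6.1 applies. If the leading form takes a positive value, Theorem 5.1 applies.

The remaining case is $g\equiv0$. Take $x=(0,\zeta)$ with $\zeta\ne0$ arbitrarily small. By (13), $\nabla_yf(x,\cdot)$ has no zero in a fixed small ball. The first paragraph of Appendix B.2 then gives $r_\rho(\tau)\to0$. □

## D. Proofs for Section 7

### D.1. Scaling

We follow the orbit for half a turn, starting from $t=\lambda^2$. Define

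$$p_1=\frac{x_1}{\lambda^3},\qquad p_2=\frac{x_1+2x_2}{\lambda^3},\qquad\theta=\frac t{\lambda^2},\qquad\omega=\frac{y_1^{199}}\lambda.$$

The rescaled gradient $\Gamma=\lambda^{-3}\nabla_yf$ is

$$\Gamma_1=p_1+\theta\omega-\omega^3-\frac{\theta y_1y_2^2}\lambda,\qquad\Gamma_2=p_2-\frac{\theta y_2(y_1^2+y_2^4)}\lambda-\frac{y_2^{597}}{\lambda^3}.\tag{19}$$

The velocity $\dot x=-\nabla_xf$ reads

$$\lambda^3\dot p=-(y_1+y_2,\ y_1+5y_2),\qquad\dot t=J-\kappa t,\qquad J=-\frac{y_1^{200}}{200}+\frac{y_1^2y_2^2}2+\frac{y_2^6}6.\tag{20}$$

Let $\beta=2/(3\sqrt3)$, the maximum of $\omega-\omega^3$ over $\omega\ge0$. Fix a small absolute constant $\delta>0$. In this appendix, $o(1)$ refers to $\lambda\to0$ with $\delta$ fixed, and estimates in $\lambda$ and $\delta$ are uniform in $\kappa\ge1$ and $\eta<1$. We work in the *window*

$$|p_1|,|p_2|\le0.9,\qquad|\theta-1|\le\sqrt\lambda.$$

### D.2. Invariant Polygons

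Under the conditions listed below, the outward component of $\Gamma$ is at most $-\delta/2$ on every edge of each polygon, for small $\lambda$. All bounds come from (19).

- **$Y_0=\{|\omega|\le2,\ |y_2|\le\lambda^{1/5}\}$, throughout the window.** At $\omega=2$, $\Gamma_1\le0.9+2\theta-8$. At $y_2=\lambda^{1/5}$, $\Gamma_2\le0.9-\theta$. The opposite edges are symmetric.

- **$Y_1=Y_0\cap\{\omega\ge3^{-1/2},\ |y_2|\le\lambda^{2/3}\}$, if $p_1\ge-\beta+\delta$.** At $\omega=3^{-1/2}$, $\Gamma_1=p_1+\beta+o(1)$. At $|y_2|=\lambda^{2/3}$, the restoring term $y_1^2|y_2|/\lambda$ tends to infinity.

- **$Y_2=Y_0\cap\{y_2\le y_1,\ y_1\ge-\lambda^{1/4}\}$, if $p_2\le p_1-0.1$.** On the diagonal edge, $\Gamma_2-\Gamma_1\le p_2-p_1+o(1)$. At $y_1=-\lambda^{1/4}$, $\Gamma_1\ge\theta\lambda^{-1/4}-1$.

- **$Y_3=Y_0\cap\{-\lambda^{1/2}\le y_1\le0,\ y_2\le-(\delta\lambda)^{1/5}\}$, if $p_1\le-0.1$ and $p_2\le-2\delta$.** At $y_1=0$, $\Gamma_1=p_1$. At $y_1=-\lambda^{1/2}$, $\Gamma_1\to\infty$. At $y_2=-(\delta\lambda)^{1/5}$, $\Gamma_2=p_2+\delta+o(1)$.

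- **$Y_4=Y_0\cap\{y_1\le0\}$, if $p_1\le-0.1$.** At $y_1=0$, $\Gamma_1=p_1$.

Under these conditions, $T_x$ maps each polygon into its interior. To see this, note that $\nabla_yf$ and $\nabla^2_{yy}f$ are $O(\lambda^2)$ on $2Y_0$. For $y\in Y_0$, we therefore have

$$T_x(y)-y=\eta\lambda^3\big(\Gamma(y')+O(\lambda)\big)$$

for every $y'$ on the segment from $y$ to $T_x(y)$. So this segment can neither exit through an edge nor end on one.

By (10) and compactness, the polygons are also invariant for the actual update when $\tau^\star$ is large. This is uniform for $\lambda$ in a compact set of small positive numbers.

Note that $Y_1\subset Y_2$ and $Y_3\subset Y_4$. We also use the target set $Y_5=\{-1.9\le\omega\le-0.9,\ |y_2|\le\lambda\}$.

### D.3. Half a Turn

Define

$$\mathcal S_\lambda=\{t=\lambda^2,\ \ y\in Y_1,\ \ 0.5\beta\le p_1\le0.8\beta,\ \ |p_2|\le3\delta\}.$$

The *mirror map* changes the signs of $x_1,x_2,y_1,y_2$ and preserves $f_\kappa$.

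**Lemma D.1.** *There are absolute constants $\lambda_0\in(0,1/4)$ and $C_0$ with the following property. Let $I\subset(0,\lambda_0]$ be compact with $\kappa\lambda^2\le2$ on $I$. For large $\tau^\star$ and schedules as in Theorem 7.1, every orbit starting in $\mathcal S_\lambda$ with $\lambda\in I$ stays in the window until it reaches the mirror image of some $\mathcal S_{\lambda'}$, where*

$$\frac{\lambda^4}{600}-C_0\kappa\lambda^{14/3}\ \le\ \lambda'^2-\lambda^2\ \le\ 2\lambda^4-\frac{\kappa\lambda^5}5.\tag{21}$$

*Proof.* Divide the orbit into four successive stages. They end, respectively, when $p_1<-\beta+\delta$, when $y\in Y_3$, when $p_2>-2\delta$, and when $y\in Y_5$.

Stop the orbit early if it leaves the window, if the slow time $\sigma_k=\sum_{j<k}\eta/\tau_j$ reaches $1$, if $p_1>-0.1$ after Stage 1, or if $p_2>p_1-0.1$ in Stage 2. Until then, $y\in Y_i$ during Stage $i$, by Appendix D.2.

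**The slow limit.** It suffices to prove the conclusion along a subsequence of any sequence of orbits with $\tau^\star\to\infty$. Pass to a subsequence along which $\lambda$, the slow times that end the stages, and the interpolated paths $x(\sigma)$ converge. Multiplying (11) by $1/\tau_k$ and summing by parts, using monotonicity of $\tau_k$, gives $\sum_kG_k^2/\tau_k\to0$.

Following the occupation-measure method of Artstein & Vigodner (1996), take a weak limit of the measures that put mass $\eta/\tau_k$ at $(\sigma_k,y_k)$. Its time marginal is Lebesgue measure, and it is supported where $\nabla_yf(x(\sigma),y)=0$. Disintegrate it in time and use (10). For almost every $\sigma$, the limiting velocity is then an average of (20) over zeros of $\Gamma$ in the closed set occupied during the current stage. These sets are

$$Y_1,\qquad Y_2\setminus\operatorname{int}Y_3,\qquad Y_3,\qquad Y_4\setminus\operatorname{int}Y_5.$$

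By closedness, such a zero exists at every time in a stage of positive length. We now analyze the limiting path.

**Stages 1 and 2.** Consider a zero of $\Gamma$ in $Y_2$ with $p_1\le-0.1$ and $p_2\le p_1-0.1$. Then $y_2<0$ and $y_1\ne0$.

Suppose $y_1<0$. Then $\Gamma_1=0$ gives $|y_1|y_2^2=\lambda(|p_1|+o(1))$. Since $|y_1|\le|y_2|$, the equation $\Gamma_2=0$ gives

$$0.09\le|p_2|-|p_1|-o(1)\le|y_2|^5/\lambda<1.$$

Hence $|y_1|=O(\lambda^{3/5})$, and the zero is interior to $Y_3$.

Suppose instead $y_1>0$. Then $\Gamma_1=0$ gives $\omega\ge0.09$, and $\Gamma_2=0$ gives $|y_2|\le\lambda^{2/3}$.

So every relevant zero in Stages 1 and 2 has $\omega\ge0.09$ and $|y_2|\le\lambda^{2/3}$. At such a zero,

$$p_1=\omega^3-\omega+o(1),\qquad\lambda^3\dot p=-y_1\big((1,1)+o(1)\big),\qquad J=-\lambda y_1\big(\tfrac\omega{200}+o(1)\big).$$

Thus $p_1$ decreases, stays above $-\beta-o(1)$, and $p_2-p_1$ changes by $o(1)$. Since $p_1\le0.8\beta$, we also have $\omega\le2/\sqrt3=3\beta$.

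Put $\ell=p_1(0)+\beta\in[1.5\beta,1.8\beta]$. Stage 2 ends at $p=(-\beta,-\ell)+O(\delta)$, and these two stages contribute

$$-\lambda^4\Big(\frac{3\beta\ell}{200}+O(\delta)\Big)\le\int J\,d\sigma\le0.$$

**Stage 3.** At a zero in $Y_3$ we have $|y_2|^5=\lambda(|p_2|+o(1))$. Therefore

$$\lambda^3\dot p=|y_2|\big((1,5)+o(1)\big),\qquad J=\lambda|y_2|\big(\tfrac{|p_2|}6+o(1)\big).$$

This stage ends with $p_2=-2\delta$ and $p_1=-\beta+\ell/5+O(\delta)$. It contributes $\int J\,d\sigma=\lambda^4(\ell^2/60+O(\delta))$.

**Stage 4.** While $p_2\le0$, a zero in $Y_4$ has $y_1,y_2\le0$. From $\Gamma_1=0$ we get $0.1\le|\omega|^3+\theta|y_1|y_2^2/\lambda$, so $|y|\gtrsim\lambda^{1/3}$. From $\Gamma_2=0$ and $|\omega|\le2$ we get $|J|\lesssim\lambda|y|$. Moreover, $|y|\le\lambda^3\dot p_1\le\lambda^3\dot p_2$.

If $p_2=0$, the only zero in $Y_4$ has $y_2=0$ and $|\omega|^3-\theta|\omega|=|p_1|$. It is interior to $Y_5$. Hence the stage ends before $p_2$ can pass $0$. It changes $p$ by $O(\delta)$ and contributes $O(\delta\lambda^4)$ to $\int J\,d\sigma$.

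**Totals.** In each stage, one coordinate of $\lambda^3p$ moves monotonically with speed at least $c\lambda^{1/3}$. Also $|\lambda^3\dot p_1|\le2$, and $p_1$ moves by more than $1/2$. So the total slow time lies between $\lambda^3/4$ and $C\lambda^{8/3}$.

Since $\kappa\lambda^2\le2$, it follows that $|\theta-1|=O(\lambda^{2/3})$ throughout. For small $\delta$ and $\lambda_0$, the formulas above also give $|p_i|\le0.7$, $p_1\le-0.2$ after Stage 1, and $p_2\le p_1-0.15$ in Stage 2. These bounds, and the upper bound on the slow time, hold up to any early stop. They have strict slack, so no early stop occurs along the tail of the subsequence.

At the end, $y\in Y_5$, $-2\delta\le p_2\le0$, and $-p_1$ is within $O(\delta)$ of $[0.64\beta,0.7\beta]$. Since $\lambda'=\lambda(1+o(1))$, the state lies, with slack, in the mirror image of $\mathcal S_{\lambda'}$. Finally,

$$\frac{\ell^2}{60}-\frac{3\beta\ell}{200}\ge0.015\,\beta^2=\frac1{450}.$$

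So $\lambda^4/500\le\int J\,d\sigma\le\lambda^4$ for small $\delta$. Subtracting $\kappa\int t\,d\sigma$ proves (21) with slack for the limiting path, and hence for the tail of the subsequence. □

### D.4. Proof of Theorem 7.1

Fix $\kappa>\max(100,2/\lambda_0^2)$. Then $\eta<1/L\le1/\kappa<1$, as Appendix D.1 requires. Consider the value $t=\lambda^2$ at the start of each half turn.

By the window, $t$ changes by at most half of this value during the half turn. If $1/\kappa\le t\le2/\kappa$, then $\kappa\lambda>10$, so (21) shows that the next value is smaller. By (21) again, there is $t_*\in(0,1/\kappa)$ such that the next value is at least $t+t^2/1000$ whenever $t\le t_*$.

Given a neighborhood of the origin, choose $t_0<t_*/2$ so small that the neighborhood contains the union of the sets $\mathcal S_\lambda$ with $t_0\le\lambda^2\le2t_0$. Let $U$ be the interior of this union, which is nonempty. Take $\tau^\star$ from Lemma D.1 with $I=[\sqrt{t_0},\sqrt{2/\kappa}]$.

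Tails of admissible schedules are admissible, so the lemma and its mirror image apply repeatedly. The starting values stay in $[t_0,2/\kappa]$, eventually exceed $t_*$, and afterwards never fall below $t_*/2$. From then on every iterate has $t\ge t_*/4$. The theorem follows with $c_0=t_*/4$. □
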